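# The Symmetries Behind No Free Lunch: Countable Domain, Finite Co-domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the domain be countably infinite and the co-domain finite. A deterministic non-repeating search algorithm which visits every point transforms each function into the sequence of values it observes. We determine the group generated by these transformations. It consists of the homeomorphisms which preserve every i.i.d. prior and move an isolated needle without regard to its value; the second condition is automatic when there are two values. Every member of the group is a composition of at most $10^6$ searches, and the theorem remains true when everything in it is required to be computable. This gives a necessary and sufficient condition for No Free Lunch among computable algorithms of this kind. Closure under computable permutations turns out not to suffice. We also show that seven searches in series reproduce any automorphism of the uniform prior outside a set of arbitrarily small measure.

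**Keywords**

Black Box Search, No Free Lunch, Computability

## 1 Introduction

We identify the symmetries of Black Box search for a countably infinite domain and a finite co-domain, and use them to prove a No Free Lunch (NFL) theorem for computable algorithms. Wolpert and Macready (1997) stated NFL in terms of a uniform prior. Schumacher et al. (2001) showed that, on a finite domain, all algorithms perform equally well on a set of functions exactly when the set is closed under permutation. Rowe et al. (2009) extended this to efficient algorithms on arbitrary domains. They argued that NFL is about symmetry rather than probability, and they proposed computability as a direction for further work.

Their theorem describes the sets left invariant by search, but not the group which search generates. The difference matters once algorithms must be computable. Closure under all permutations is then unnecessary, as the set of all computable functions shows. Closure under computable permutations, we shall see, is insufficient. To find the right condition we determine the group.

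The answer is largely probabilistic. It is easy to see that search preserves every i.i.d. prior. Our main theorem is a converse: for two values, *every* homeomorphism preserving these priors is obtained by running a bounded number of searches in series, each taking the previous one's observations as its objective function. With more values there is exactly one further constraint, which reflects the fact that an algorithm cannot know the value of a needle before finding it.

Groups and orbits generated by algorithms on finite domains were studied by Whitley and Rowe (2008) and by Duéñez-Guzmán and Vose (2013). Work on continuous domains has concerned whether NFL holds at all (Auger and Teytaud, 2007; Alabert et al., 2015; Vose, 2015). Everitt et al. (2014) bring in computability through the universal prior on finite problems. Computable search algorithms also appear as the scan rules of Kolmogorov–Loveland randomness (Merkle et al., 2006; Liu and Meng, 2026), where their preservation of the uniform measure is standard. We know of no earlier description of the group on an infinite domain.

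The finite core of the proof is related to conservative logic (Fredkin and Toffoli, 1982; Aaronson et al., 2015), and in particular to computation with borrowed workspace (Xu, 2015; Boykett et al., 2016). There the number of gates may grow with the input. Here the number of passes must be bounded, whatever the workspace happens to contain.

Section 2 gives definitions. Section 3 reduces a symmetry to finite pieces and implements each piece in bounded depth. Section 4 presents the Symmetry Theorem and the Computable NFL Theorem, followed by two theorems about typical functions, for which the uniform prior is the only constraint and seven searches suffice. Section 5 discusses the scope of the results. We assume basic facts about computability and Martin-Löf randomness, for which see Downey and Hirschfeldt (2010).

## 2 Basic Definitions and Notation

Let $\mathcal X=\{0,1,2,\dots\}$, let $\mathcal Y$ be finite with $|\mathcal Y|\ge2$, and give $\Omega=\mathcal Y^{\mathcal X}$ the product topology. Let $f|n$ denote the word formed by the first $n$ values of $f$, let $[w]$ denote the set of functions beginning with word $w$, and let $f[i\mapsto z]$ denote $f$ with its value at $i$ replaced by $z$. A map $H:\Omega\to\Omega$ *fixes the first $b$ points* if $H(f)|b=f|b$ for all $f$. Maps compose from right to left.

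A map $H$ is *computable* if one machine computes $H(f)(i)$ from $i$ and oracle $f$, for all $i$ and $f$. By compactness, a computable map has a computable modulus of continuity, and a computable bijection has a computable inverse. A set is *effectively closed* if its complement is a computably enumerable union of cylinders $[w]$.

**Definition:** A *search algorithm* $\mathcal A$ chooses, as a function of the points visited and values seen so far, a point not yet visited. It is *computable* if that function is. It is *efficient* if, for every $f$, every point is visited after finitely many steps. The *search map* of an efficient algorithm is the map $S_{\mathcal A}:\Omega\to\Omega$ sending $f$ to its *performance sequence*, the values of $f$ in the order seen. A *computable search map* is the search map of a computable efficient algorithm.

**Definition:** Algorithms *perform equally well on* $F\subset\Omega$ if every function of the multiset $\{\!\{S_{\mathcal A}(f):f\in F\}\!\}$ evaluates them identically.

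Efficiency and equal performance are the notions of Rowe et al. (2009), specialized to our $\mathcal X$.

**Definition:** For a probability vector $p$ on $\mathcal Y$, let $\mu_p$ be the product measure on $\Omega$, and let $\mu$ be the uniform one. A map $\Phi:\Omega\to\Omega$ is *fair* if it is continuous and preserves every $\mu_p$.

The *type* of a word is its histogram. If a clopen set $U$ is a union of cylinders of length $n$, let $\#_t(U)$ be the number of those having type $t$. Then
$$\mu_p(U)=\sum_t\#_t(U)\prod_y p_y^{t_y}.$$
A homogeneous polynomial is determined by its values on the simplex. Hence $\mu_p(U)=\mu_p(V)$ for all $p$ if and only if $\#_t(U)=\#_t(V)$ for all $t$, at any length where both are defined. In that case write $U\approx V$. Write $U\preceq V$ if $\#_t(U)\le\#_t(V)$ for all $t$ at some length, and hence at every greater length.

**Definition:** Let $a\le b$. A map $H$ is *blind from $a$ to $b$* if, for every $f$ constant on $[a,\infty)$ and every $i\ge b$, there exists $j$ such that
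$$H(f[i\mapsto z])=H(f)[j\mapsto z]\qquad\text{for all }z\in\mathcal Y.$$
A *symmetry* is a fair bijection $H$ for which there is a function $\beta$, with $\beta(0)=0$, such that $H$ is blind from $a$ to $\beta(a)$ for every $a$. It is a *computable symmetry* if $H$ and some such $\beta$ are computable.

The remaining definitions are used only in proofs.

**Definition:** A *$y$-needle* is a word with exactly one letter different from $y$. For $n\ge5$, a type-preserving permutation $h$ of $\mathcal Y^n$ is *regular* if it is even on every type class and if, for each $y$, it acts on the $y$-needles as a single permutation of positions does.

The regular permutations form a direct product of alternating groups of degree at least five. There is one factor for the $y$-needles for each $y$, and one for every other non-constant type. Every element of an alternating group of degree at least five is a commutator $[\varphi,\psi]=\varphi^{-1}\psi^{-1}\varphi\psi$ in that group (Ore, 1951). Therefore every regular permutation is a commutator of regular permutations.

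**Definition:** A *block map* on $[a,c)$ applies to the values on $[a,c)$ a type-preserving permutation $h_u$ of $\mathcal Y^{c-a}$, chosen by the *control word* $u=f|a$, and changes nothing else. It is *regular* if every $h_u$ is. Given block maps $B_0,B_1,\dots$ on disjoint intervals listed from left to right, their *stack* is the bijection $\lim_k B_k\cdots B_0$.

Block maps are fair bijections.

**Definition:** A *schedule* on $D\subset\mathcal X$ is a finite or infinite sequence $J_0,J_1,\dots$ of finite sets partitioning $D$. A *sweep* with that schedule rearranges, for $k=0,1,\dots$ in turn, the values on $J_k$ by a permutation of $J_k$ which depends only on the values on the earlier sets. For finite $D$, a *move* on $J$ is a sweep with schedule $D\setminus J,\ J$ that leaves $D\setminus J$ alone. A *circuit of depth $d$* is a sequence of $d$ sweeps, and its *shape* is the sequence of their schedules.

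The old and new values on the earlier sets determine each other, so the inverse of a sweep is a sweep with the same schedule. Circuits of one shape may be *controlled* by the values on finitely many further points without changing the depth: put those points first in every schedule. When we describe a move only for certain controlling values, it does nothing for the others.

## 3 Preliminary Results

We begin by approximating a symmetry with block maps. The constructions in Lemmas 1–6 are effective, in that programs for the given objects yield programs for the objects constructed.

**Lemma 1.** *Let $H$ be a fair bijection which fixes the first $a$ points, and let $b\ge a$. For all large $n$ there is a block map $B$ on $[a,n)$ such that $BH^{-1}$ fixes the first $b$ points.*

Proof: Take $n\ge b$ so large that $f|n$ determines $H(f)|b$. For each $v\in\mathcal Y^b$ we have $H^{-1}[v]\approx[v]$. Hence there is a type-preserving bijection from the words of length $n$ in $H^{-1}[v]$ to those in $[v]$. Together these bijections permute $\mathcal Y^n$ and leave the first $a$ letters alone. The resulting block map satisfies $B(f)|b=H(f)|b$. □

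When a background value $y$ is understood, values different from $y$ are called *tokens*.

**Lemma 2.** *Let $H$ be a fair bijection, and let $f$ equal $y$ on $[a,\infty)$.*

*(i) $H(f)$ and $f$ have the same tokens, counted with multiplicity. In particular, $H(f)=f$ if $H$ fixes the first $a$ points.*

*(ii) Given $m$, for all large $i$ and every $z\ne y$ there exists $j\ge m$ with $H(f[i\mapsto z])=H(f)[j\mapsto z]$.*

Proof: By Lemma 1, every prefix of $H(f)$ is a prefix of a rearrangement of $f$. So no token occurs more often in $H(f)$ than in $f$. Applying this to $H^{-1}$ gives (i).

For large $i$, continuity makes $H(f[i\mapsto z])$ agree with $H(f)$ on a prefix of length at least $m$ which contains all tokens of $H(f)$. By (i) it has exactly one further token, namely $z$. This proves (ii).

If $H$ is computable, the tokens of $H(f)$ can be located because their number is known. Only finitely many $f$ are constant on $[a,\infty)$, so a common threshold for $i$ is computable from $a$ and $m$. □

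**Lemma 3.** *The symmetries form a group containing all search maps and all regular block maps. If $|\mathcal Y|=2$, every fair bijection is a symmetry. The corresponding statements hold for computable symmetries.*

Proof: A search map $S$ is continuous. Running the algorithm with a prescribed sequence of answers defines exactly one function with that performance sequence, so $S$ is bijective. (These are the Completeness and Uniqueness Theorems of Rowe et al., 2009.) The set $S^{-1}[w]$ is defined by assigning the letters of $w$ to distinct points, so $S$ is fair.

Let $f$ be constant on $[a,\infty)$, and run the algorithm on $f$ until all of $[0,a)$ has been visited; this takes no steps if $a=0$. Any point $i$ not yet visited is visited at some later step $j$. On $f[i\mapsto z]$ the run is the same before step $j$, sees $z$ at step $j$, and sees only the background afterwards. Hence $S$ is a symmetry.

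A block map on $[a,c)$ is blind from any $a'$ to $\max(a',c)$. If it is regular, it is also blind from $0$ to $0$.

By Lemma 2(i), a fair bijection fixes each constant function and permutes the functions having a single token $z$ on that background. Blindness from $0$ to $0$ says that the induced permutation of positions does not depend on $z$. This property passes to inverses and compositions, and is automatic if $|\mathcal Y|=2$.

Now let $a>0$. Lemma 2(ii) supplies $\beta(a)$ when $|\mathcal Y|=2$. It also supplies $\beta(a)$ for a composition of symmetries, since the first factor sends distant tokens to distant tokens.

For the inverse of a symmetry $H$, let $f'$ equal $y$ on $[a,\infty)$, and let $f=H^{-1}(f')$ equal $y$ on $[a',\infty)$. Fix $z_0\neq y$. For large $j$, Lemma 2(ii) gives $H^{-1}(f'[j\mapsto z_0])=f[i\mapsto z_0]$ with $i\ge\beta(a')$. Blindness of $H$ then yields $H(f[i\mapsto z])=f'[j\mapsto z]$ for every $z$, as required.

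All thresholds used here are computable when the given objects are. □

**Lemma 4.** *Let $H$ be a symmetry which fixes the first $b$ points and is blind from $a$ to $b$. For every $a'>b$ there exist $b'>a'$ and a regular block map $B$ on some $[a,n)$ such that $BH^{-1}$ fixes the first $b'$ points and is blind from $a'$ to $b'$.*

Proof: Choose $b'>a'$ such that $H^{-1}$ is blind from $a'$ to $b'$. By Lemma 1, choose $B$ on $[a,n)$, with $n\ge b'+5$, such that $H'=BH^{-1}$ fixes the first $b'$ points. We correct $B$, and with it $H'$, by composing on the left with block maps on $[b',n)$. After each correction $H'$ still fixes the first $b'$ points.

Step 1: blindness of $H'$. Let $f'$ equal $y$ on $[a',\infty)$, and put $f=H^{-1}(f')$. By Lemma 2(i), $B(f)=H'(f')=f'$, and for each $z\ne y$ there is a permutation $\nu_z$ of $[b',\infty)$ such that
$$H'(f'[j\mapsto z])=f'[\nu_z(j)\mapsto z].$$
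For $j\ge b'$ we also have $H^{-1}(f'[j\mapsto z])=f[i\mapsto z]$, where $i=i(j)$ does not depend on $z$. If $i(j)\ge n$ then $\nu_z(j)=i(j)$, and if $i(j)<n$ then $\nu_z(j)<n$. Thus the $\nu_z$ agree outside $J=\{j:i(j)<n\}$, and each maps $J$ onto $[b',n)$.

Fix $z_0\ne y$. Under control word $f'|b'$, let the correction send the $y$-needle having $z$ at $\nu_z(j)$ to the one having $z$ at $\nu_{z_0}(j)$, for $j\in J$. Different $f'$ have different control words, so this can be done for all of them at once. Now $H'$ is blind from $a'$ to $b'$.

Step 2: needles. Let $f$ equal $y$ on $[a,\infty)$. Both $H$ and $H'$ fix $f$. Each moves one added token to a place independent of its value. For tokens at or beyond $b$ (respectively $b'$) this is blindness, and earlier tokens stay put by Lemma 2(i). So under control word $f|a$, the map $B=H'H$ acts on the $y$-needles as one permutation of positions. If that permutation is odd, correct it by exchanging the $y$-needles at $n-2$ and $n-1$, for every token value, under control word $f|b'$. This preserves the outcome of Step 1.

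Step 3: other types. Suppose $h_u$ is odd on a type $t$ which is neither constant nor the type of a needle. Then $\sum_y\min(t_y,2)\ge4$. So some word of type $t$ ends in four letters among which no letter occurs three times, the last two being different. Under the prefix $u$, transpose that word with the one obtained by exchanging its last two letters. On $[b',n)$ neither word is constant or a needle, so Steps 1 and 2 are undisturbed. After all such corrections, $B$ is regular. □

The next lemma is a form of the intertwining argument used for operator algebras (Evans and Kishimoto, 1997).

**Lemma 5.** *Let $B_k$ be block maps on $[a_k,c_k)$, where $a_k<a_{k+1}$ and $c_k\le a_{k+2}$. Let $H_0$ be a bijection, put $H_{k+1}=B_kH_k^{-1}$, and suppose each $H_k$ fixes the first $a_k$ points. Then $H_0=L^{-1}R$, where $R$ is the stack of $B_0,B_2,\dots$ and $L$ is the stack of $B_1,B_3,\dots$.*

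Proof: Since $H_{k+2}=B_{k+1}H_kB_k^{-1}$,
$$H_{2k}B_{2k-2}\cdots B_2B_0=B_{2k-1}\cdots B_3B_1H_0 .$$
The first $a_{2k}$ points are fixed by $H_{2k}$ and by every $B_m$ with $m\ge2k$. Hence $R(f)$ and $LH_0(f)$ agree on those points, for every $k$. □

**Lemma 6.** *(i) A composition of $d$ sweeps on $\mathcal X$ is a composition of $d+1$ search maps.*

*(ii) Suppose that, for each block map of a stack, the permutations $h_u$ are computed by circuits of depth $d$ whose shape does not depend on $u$. Then the stack is a composition of $d$ sweeps.*

Proof: (i) Given a sweep $\Sigma$, let $e:\mathcal X\to\mathcal X$ list $J_0$, then $J_1$, and so on. An algorithm which has visited the earlier sets knows the permutation to be applied to $J_k$. It can therefore visit $J_k$ in the order which makes its performance sequence equal $\Sigma(f)\circ e$. So $\Sigma=PS$, where $S$ is a search map and $P$ is a fixed permutation of coordinates. Such a $P$ is a search map, and so is $S'P$ for any search map $S'$. Regroup the factors.

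(ii) The $t$-th sweep proceeds from left to right, leaves the gaps between intervals alone, and performs on each interval the $t$-th sweep of the appropriate circuit. The control word for an interval $[a,c)$ is a function of the original $f|a$. By induction on the intervals, all these sweeps act bijectively on $\mathcal Y^{[0,a)}$ without reference to later points. Hence the current values on $[0,a)$ always determine the control word. □

It remains to compute a regular permutation in bounded depth. Fix $n\ge5$ *data* points, and a further finite set $Z$ of points called the *workspace*. The workspace cannot be initialized, because its contents are values of the objective function.

**Definition:** A set $P\subset\mathcal Y^Z$ *supports depth $d$* if there is a shape of depth $d$ such that, for every regular $h$, some circuit of that shape maps $(x,w)$ to $(h(x),w)$ for all $x\in\mathcal Y^n$ and $w\in P$.

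The symmetric group $\mathrm{Sym}(n)$ acts on words by permuting positions. For any word $v$, the map $\ell\mapsto\ell v$ takes $\mathrm{Sym}(n)$ onto the type class of $v$, with fibers of equal size. So for any type-preserving permutation $h$ there is a permutation $\rho_v$ of the set $\mathrm{Sym}(n)$ satisfying $\rho_v(\ell)v=h(\ell v)$. Suppose the workspace holds a *label* $\ell\in\mathrm{Sym}(n)$ which can be permuted at will. Then the three steps
$$x\leftarrow\ell^{-1}x,\qquad \ell\leftarrow\rho_x(\ell),\qquad x\leftarrow\ell x\tag{1}$$
replace $x$ by $h(x)$, much as in the three-stage networks of Clos (1953).

The next lemma builds such a label and restores the workspace afterwards. Its use of commutators and of registers with unknown contents is in the tradition of Barrington (1989) and Ben-Or and Cleve (1992). The cancellation in Step 1 is that of Whitehead's lemma on matrices.

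Let $M=\mathrm{Sym}(n)\times\{0,1\}$, and let $G$ be the alternating group on $M$. A *zone* is a set of workspace points. If $G$ acts on the points of a zone, a content of that zone is *free* when its stabilizer is trivial.

**Lemma 7.** *Let the workspace consist of three zones, each with an action of $G$. The set of contents for which all three zones are free supports depth $122$.*

Proof: Every move on a zone will apply an element of $G$, so the zones remain free.

Step 1: right multiplication. Let $K$ be a subgroup of $G$. Choose a representative of each $K$-orbit of free contents. Each zone then has a *coordinate*, the element of $K$ carrying the representative to its content. One move can multiply the coordinate of a zone on the left by any element of $K$ determined by the data and the other zones. Four such moves give
$$(r,s,t)\to(sr,s,t)\to(sr,r^{-1},t)\to(sr,tr^{-1},t)\to(sr,tr^{-1},r).$$
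Now multiply the third coordinate by $\varphi$, undo the four moves, and multiply the first coordinate by $\varphi^{-1}$. These ten moves have the effect
$$(r,s,t)\mapsto(r,\ s\varphi^{-1},\ t\,r^{-1}\varphi r).$$
Perform them with $\varphi$, then with $\psi$, then with $(\varphi\psi)^{-1}$. The changes to $t$ cancel, and in thirty moves we obtain
$$(r,s,t)\mapsto(r,\ s[\varphi,\psi],\ t).$$
The elements $\varphi,\psi$ enter only moves on the first and third zones. They may therefore depend on the data and on the $K$-orbit of the second zone, neither of which changes. If $K$ is alternating of degree at least five, $[\varphi,\psi]$ can be any element of $K$.

Step 2: the label. Fix $*\in M$, and let $K$ be its stabilizer in $G$. For each $\ell\in M$ choose $\tau_\ell\in G$ with $\tau_\ell(\ell)=*$. The $G$-coordinate $s$ of the second zone is uniquely $k\tau_\ell$, where $\ell=s^{-1}(*)$ and $k\in K$. Call $\ell$ the label. It depends only on the $K$-orbit, and $k$ serves as the $K$-coordinate.

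Let $\gamma\in G$ depend on the data. By Step 1 for $G$, replace $s$ by
$$s\gamma^{-1}=k\,\kappa\,\tau_{\gamma(\ell)},\qquad\text{where }\kappa=\tau_\ell\gamma^{-1}\tau_{\gamma(\ell)}^{-1}\in K.$$
The element $\kappa$ is determined by the data and the new label. By Step 1 for $K$, replace $k\kappa$ by $k$. In sixty moves the label has become $\gamma(\ell)$, while $k$, the $G$-orbit and the other zones are as before.

Step 3: the data. Perform (1), letting labels act on words through their first component. Apply $\rho_x$ to both copies of $\mathrm{Sym}(n)$, so that it is even. This takes $1+60+1$ moves and gives a bijection $(x,\ell)\mapsto(h(x),\ell')$. For fixed $x$, the map $\ell\mapsto\ell'$ is therefore a permutation of $M$. It is the same on both copies, hence even, and it is determined by the current data $h(x)$. Undo it in sixty more moves. □

A constant zone is never free. It can instead be used as clean storage, computing and then uncomputing in the manner of Bennett (1973).

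**Lemma 8.** *If the workspace is large enough, the content which is constantly $y$ supports depth $10$, with a shape independent of $y$.*

Proof: One move performs the permutation of positions by which $h$ acts on $y$-needles. It therefore suffices to compute, in depth nine, any type-preserving permutation $h$ which fixes all $y$-needles.

For a word $w$ containing a token, let $\lambda(w)$ be the position of its first token, and let $w^-$ be $w$ with that token replaced by $y$. Use workspace points $q_i$, $q_{i,w}$ and $t_{w,i}$, for $1\le i\le n$ and $w\in\mathcal Y^n$. Let $T$ be the set of all $t_{w,i}$, and let $T'$ be $T$ without the points $t_{w,\lambda(w)}$. Let $W$ consist of the following four sweeps, applied to data $x$.

1. For $i=1,\dots,n$ in turn, exchange data point $i$ with $q_i$ if the earlier pairs hold no token. If $x$ has a token, the first one is now at $q_{\lambda(x)}$, and the data is $x^-$.
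2. Reading the current data $w$, exchange $q_i$ with $q_{i,w}$ for all $i$. The position and value of the token among the $q_{i,w}$ now determine $x$.
3. Reading $x$ from those points, exchange data point $i$ with $t_{x,i}$ for all $i\ne\lambda(x)$. If $x$ has at least two tokens, the position of any token in $T'$ now determines $x$.
4. Reading $x$ from $T'$, exchange $q_{\lambda(x),x^-}$ with $t_{x,\lambda(x)}$.

If $x$ has at least two tokens, then after $W$ each $t_{x,i}$ holds $x_i$ and every other point holds $y$. Otherwise $T$ holds no token.

For each $w$ choose $\sigma_w\in\mathrm{Sym}(n)$ with $\sigma_ww=h(w)$. Let $C$ be the move which carries the value at $t_{w,i}$ to $t_{h(w),\sigma_w(i)}$. In both cases $C$ takes the state produced by $W$ from $x$ to the state produced from $h(x)$. So $W^{-1}CW$ is the required circuit. □

**Lemma 9.** *For every sufficiently large multiple $N$ of $|G|$, there are three actions of $G$ on $N$ points such that every non-constant content is free for at least one of them.*

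Proof: Take $N/|G|$ copies of the regular action. An element of order $d\ge2$ leaves invariant no set of size $s$ unless $d\mid s$, in which case it leaves invariant
$$\binom{N/d}{s/d}\le\binom Ns^{1/d}\le\binom Ns^{1/2}$$
such sets. Conjugate the action by three independent uniformly random permutations. Consider tuples $(\gamma_1,\gamma_2,\gamma_3,I)$ in which each $\gamma_j\ne1$ and $I$ is a nonempty proper set invariant under $\gamma_j$ in the $j$-th action, for $j=1,2,3$. Their expected number is at most
$$|G|^3\sum_{0<s<N}\binom Ns^{-1/2}\le|G|^3\left(6N^{-1/2}+N\binom N4^{-1/2}\right),$$
which tends to zero. Choose actions for which there is no such tuple. A non-constant content which was free for none of them would provide one, with $I$ any of its nonempty level sets. □

**Theorem (Circuit).** *For every $n\ge5$ there is a finite workspace $Z$ such that all of $\mathcal Y^Z$ supports depth $355992$.*

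Proof: We first show how to confine a circuit to a chosen set of contents. Suppose $P'\subset\mathcal Y^{Z'}$ and $P''\subset\mathcal Y^{Z''}$ support depth $d$, where $Z'$ and $Z''$ are disjoint. Write $h=[h',h'']$ with $h',h''$ regular. Let $U$ run the circuit for $h'$ with workspace $Z'$ if the content of $Z''$ is in $P''$, and do nothing otherwise. Let $V$ run the circuit for $h''$ with workspace $Z''$ if the content of $Z'$ is in $P'$, and do nothing otherwise.

A bijection which maps $\mathcal Y^n\times P'$ onto itself also preserves its complement, and likewise for $P''$. So neither $U$ nor $V$ changes the truth of either membership condition. If one condition fails, one of $U,V$ acts trivially throughout. Therefore $[U,V]$, which has depth $4d$, applies $h$ and restores the workspace on $P'\times P''$, and is the identity elsewhere.

Let $Z$ consist of six zones. Choose each large enough to satisfy Lemma 9, and to split into a single point and two workspaces for Lemma 8. Partition the contents of $Z$ as follows.

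Case 1: no zone is constant. Record, for each zone, the first of its three actions for which it is free. This divides the case into $3^6$ parts. Each part has the form $P'\times P''$, with three zones in each factor. By Lemma 7 it is handled in depth $4\cdot122$.

Case 2: zone $i$ is the first constant zone. Split it into a point and two workspaces $Z',Z''$. Let $y$ be the value at that point, and let $P',P''$ consist of the contents which are constantly $y$. Use Lemma 8, controlled by $y$ and by the condition that the earlier zones are non-constant. Each of these six parts is handled in depth $4\cdot10$.

Compose the circuits for all the parts. Each restores the workspace, and exactly one applies $h$. The depth is $729\cdot488+6\cdot40=355992$, and the shape does not depend on $h$. □

Since these circuits exist, they can be found by finite search.

Our last preliminary results extend partial maps to fair bijections. The method is back-and-forth, as in Myhill (1955) and Glasner and Weiss (1995).

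**Theorem (Extension).** *Let $\theta:E\to E'$ be a homeomorphism between closed subsets of $\Omega$. Suppose that for every clopen $V$ the set $\theta^{-1}(V\cap E')$ is contained in a clopen $U\preceq V$, and that the same holds for $\theta^{-1}$ in place of $\theta$. Then $\theta$ extends to a fair bijection $H$. If $E,E'$ are effectively closed and $\theta,\theta^{-1}$ are restrictions of computable maps, then $H$ can be chosen computable.*

Proof: Maintain two finite clopen partitions of $\Omega$, matched in pairs $(U,V)$ such that $U\approx V$ and $\theta(E\cap U)=E'\cap V$. Begin with $(\Omega,\Omega)$.

To refine a pair, split $V$ into sets $V_z$ according to the value at some point. The compact sets $\theta^{-1}(V_z\cap E')$ partition $E\cap U$. They have clopen neighborhoods $U_z\preceq V_z$, which may be shrunk to disjoint subsets of $U$. At a sufficiently large length,
$$\#_t(U_z)\le\#_t(V_z)\qquad\text{and}\qquad\sum_z\#_t(V_z)=\#_t(U).$$
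So the remaining cylinders of $U$ can be distributed among the $U_z$ to make $U_z\approx V_z$. Discard empty pairs.

Split by every point in turn, on both sides. In the limit the matching defines a homeomorphism $H$ with $H(U)=V$ for every pair. It is fair and extends $\theta$.

In the computable case, search for the $U_z$. Both $\preceq$ and the inclusion of an effectively closed set in a clopen set are semi-decidable. □

**Definition:** A set $E\subset\Omega$ is *balanced* if the frequency of each value in $f|n$ tends to $1/|\mathcal Y|$, uniformly for $f\in E$.

**Lemma 10.** *A homeomorphism $\theta:E\to E'$ between closed balanced sets which preserves $\mu$ satisfies the hypothesis of the Extension Theorem.*

Proof: We may assume $V$ is nonempty. Then $V\setminus E'$ is open and contains an eventually constant function, so
$$\mu(\theta^{-1}(V\cap E'))=\mu(V\cap E')<\mu(V).$$
Choose a clopen $U_0\supset\theta^{-1}(V\cap E')$ with $\mu(U_0)<\mu(V)$. Let $U$ be the union of those cylinders of length $n$ which lie in $U_0$ and meet $E$.

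As $n\to\infty$ and $t/n$ tends to the uniform vector, the proportion of words of type $t$ lying in a fixed clopen set tends to the measure of that set. Since $E$ is balanced, for large $n$ every type occurring in $U$ satisfies $\#_t(U)\le\#_t(U_0)\le\#_t(V)$. Hence $U\preceq V$. The argument for $\theta^{-1}$ is the same. □

## 4 No Free Lunch

Throughout this section $\mathcal X$ is countably infinite and $\mathcal Y$ is finite, as in Section 2.

**Theorem (Symmetry).** *The following are equivalent for a map $H:\Omega\to\Omega$.*

*(a) $H$ belongs to the group generated by the search maps.*

*(b) $H$ is a symmetry.*

*(c) $H$ is a composition of at most $10^6$ search maps.*

*The same holds for computable search maps and computable symmetries. If $|\mathcal Y|=2$, then (b) says only that $H$ is a (computable) homeomorphism preserving every $\mu_p$.*

Proof: Clearly (c) implies (a). Lemma 3 shows that (a) implies (b), and gives the final assertion.

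Assume (b). Put $H_0=H$ and $a_0=b_0=c_{-1}=0$. Suppose $H_k$ is a symmetry which fixes the first $b_k$ points and is blind from $a_k$ to $b_k$. Choose $a_{k+1}>\max(b_k,c_{k-1})$. Lemma 4 provides $b_{k+1}$ and a regular block map $B_k$ on some $[a_k,n_k)$. By Lemmas 3 and 4, $H_{k+1}=B_kH_k^{-1}$ satisfies the inductive hypothesis.

Let $[n_k,c_k)$ be the workspace which the Circuit Theorem requires for $n_k-a_k$ data points. Regard $B_k$ as a block map on $[a_k,c_k)$. By Lemma 5, $H=L^{-1}R$. By Lemma 6(ii), each of $L$ and $R$ is a composition of $355992$ sweeps. By Lemma 6(i), $H$ is a composition of $711985$ search maps.

Every step is effective, which gives the computable statement. □

**Theorem (Computable NFL).** *All computable efficient search algorithms perform equally well on $F\subset\Omega$ if and only if $H(F)=F$ for every computable symmetry $H$.*

*If $|\mathcal Y|=2$, this is also equivalent to the following: whenever $f\in F$ and there are computable fair maps $\Phi,\Psi$ with $\Phi(f)=f'$ and $\Psi(f')=f$, then $f'\in F$.*

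Proof: Search maps are injective, and enumeration in the natural order has the identity as its search map. So equal performance means that $S(F)=F$ for every computable search map $S$. The first assertion now follows from the Symmetry Theorem.

The condition in the second assertion implies invariance; take $\Phi,\Psi$ to be $H,H^{-1}$ in either order. Conversely, given $\Phi$ and $\Psi$, let $E$ and $E'$ be the sets of fixed points of $\Psi\Phi$ and $\Phi\Psi$. They are effectively closed, $f\in E$, and $\Phi$ maps $E$ onto $E'$ with inverse $\Psi$. Since $\Phi^{-1}(V)\approx V\approx\Psi^{-1}(V)$, the Extension Theorem gives a computable fair bijection $H$ with $H(f)=f'$. By Lemma 3 it is a computable symmetry. □

If a small set of functions may be ignored, the three steps (1) are all that is needed.

**Lemma 11.** *For every fair bijection $H$ and rational $\varepsilon>0$, some composition of seven search maps agrees with $H$ outside a set of $\mu$-measure at most $\varepsilon$. If $H$ is computable, the seven algorithms are computable, uniformly in $\varepsilon$.*

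Proof: Put $H_0=H$ and $a_0=c_{-1}=0$. Suppose the fair bijection $H_k$ fixes the first $a_k$ points, and choose $a_{k+1}>\max(a_k,c_{k-1})$. Lemma 1 gives a block map $B$ on some $[a_k,n)$, with $n\ge a_{k+1}$, such that $BH_k^{-1}$ fixes the first $a_{k+1}$ points.

Append a zone $[n,c_k)$ consisting of columns of equal height, indexed by $\mathrm{Sym}(n-a_k)$. Call its content *good* if the columns are distinct. Make them so tall that it is bad with probability at most $\varepsilon2^{-k-1}$. The label of a good content is the index of its lexicographically largest column.

Permuting columns permutes the label and preserves goodness. So (1) is a circuit $C_k$ of depth three, which acts on $[a_k,n)$ as $B$ does whenever the zone is good. Let $B_k$ equal $C_k$ when the zone is good, and $B$ otherwise. This is a block map on $[a_k,c_k)$, and $H_{k+1}=B_kH_k^{-1}$ fixes the first $a_{k+1}$ points.

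By Lemma 5, $LH=R$. Define $\hat L$ and $\hat R$ in the same way as $L$ and $R$, with $C_k$ in place of $B_k$. By Lemma 6, $\hat L^{-1}\hat R$ is a composition of seven search maps. If the even-numbered zones of $f$ and the odd-numbered zones of $H(f)$ are all good, then
$$\hat R(f)=R(f)=LH(f)=\hat LH(f).$$
Since $H$ preserves $\mu$, this fails with probability at most $\varepsilon$. The construction is effective. □

**Theorem (Seven Searches).** *Let $T$ be any automorphism of the probability space $(\Omega,\mu)$, and let $\varepsilon>0$. There are efficient search algorithms $\mathcal A_1,\dots,\mathcal A_7$ such that*
$$\mu\{f:S_{\mathcal A_7}\cdots S_{\mathcal A_1}(f)=T(f)\}>1-\varepsilon .$$

Proof: By the strong law of large numbers and the theorems of Lusin and Egorov, there is a compact $E$ with $\mu(E)>1-\varepsilon/2$ on which $T$ is continuous and injective, and such that $E$ and $T(E)$ are balanced. By Lemma 10 and the Extension Theorem, $T$ agrees on $E$ with a fair bijection. Apply Lemma 11 with error at most $\varepsilon/2$. □

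The equality in this theorem is equality of entire infinite sequences. There is also an effective version, which holds at each individual random function.

**Theorem (Random NFL).** *Let $f$ be Martin-Löf random for $\mu$. The following are equivalent for $f'\in\Omega$.*

*(a) Some composition of computable search maps sends $f$ to $f'$.*

*(b) There are computable maps $\Phi,\Psi$ preserving $\mu$ with $\Phi(f)=f'$ and $\Psi(f')=f$.*

*(c) Some composition of seven computable search maps sends $f$ to $f'$.*

*Consequently, all computable efficient search algorithms perform equally well on a set $F$ of Martin-Löf random functions if and only if $F$ is closed under relation (b).*

Proof: Clearly (c) implies (a), and (a) implies (b). Assume (b). Computable maps preserving $\mu$ preserve randomness, so $f'$ is random.

For an integer $c$, let $D$ be the set of functions in which, for all $n$, the number of occurrences of each value among the first $n$ points is within $cn^{2/3}$ of $n/|\mathcal Y|$. This set is effectively closed and balanced. By Hoeffding's inequality and the effective Borel–Cantelli lemma, $f,f'\in D$ for some $c$.

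Let $E$ be the set of fixed points of $\Psi\Phi$ in $D\cap\Phi^{-1}(D)$, and $E'$ the set of fixed points of $\Phi\Psi$ in $D\cap\Psi^{-1}(D)$. Then $\Phi$ restricts to a homeomorphism $\theta:E\to E'$ with inverse $\Psi$. Taking preimages under $\theta$ or $\theta^{-1}$ cannot increase measure, so $\theta$ preserves $\mu$. Lemma 10 and the Extension Theorem give a computable fair bijection $H$ with $H(f)=f'$.

Let $Q_m$ be the composition given by Lemma 11 for $\varepsilon=2^{-m}$. The sets on which $Q_m$ and $H$ differ are uniformly effectively open, with measure at most $2^{-m}$. They form a Martin-Löf test, so $Q_m(f)=f'$ for some $m$. This proves (c).

The last assertion follows because equal performance means invariance under computable search maps. □

## 5 Discussion

We have described the group generated by efficient search for a countably infinite domain and a finite co-domain, and have characterized NFL for computable efficient algorithms. We now justify the claim that closure under computable permutations is not enough.

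Let $f$ be Martin-Löf random, and let $F$ consist of the functions $f\circ\sigma$ for computable permutations $\sigma$ of $\mathcal X$. Let $\eta$ be a permutation of $\mathcal Y$ without fixed points. For each $\sigma$, the equation $f\circ\sigma=\eta\circ f$ defines an effectively closed null set, so $\eta\circ f\notin F$. But $f$ and $\eta\circ f$ satisfy condition (b) of the Random NFL Theorem. Hence computable efficient algorithms do not all perform equally well on $F$. In the binary case, the same theorem says that seven computable searches can turn a given random function into its negation, although each of them only reorders values.

The blindness condition cannot be omitted from the Symmetry Theorem when $|\mathcal Y|\ge3$. The map which exchanges $f(0)$ and $f(1)$ exactly when $\{f(0),f(1)\}=\{0,2\}$ is a computable fair bijection. On the background $0$ it moves a needle of value $2$ and leaves a needle of value $1$ in place, so no composition of searches produces it.

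The bound on the number of searches depends on the domain being infinite. On $n$ points with two values, search maps generate all type-preserving permutations, since they include the permutations of coordinates and the exchange of the last two values after any one prefix. However, there are only
$$\prod_{j=1}^n j^{\,2^{n-j}}\le2^{2^n}$$
algorithms, whereas
$$\log_2\prod_{k=0}^n\binom nk!\ \ge\ 2^n\bigl(n-\log_2(n+1)-2\bigr).$$
So some permutations need at least $n-\log_2(n+1)-2$ searches. On an infinite domain, later points are always available as workspace.

These results bear on the place of probability in NFL. Rowe et al. (2009) showed that NFL can be stated and proved without it. Yet for two values, the group generated by their purely set-theoretic algorithms is exactly the group of homeomorphisms preserving the i.i.d. priors.

Our results concern equality under every performance measure of complete runs, so a failure of NFL in this sense need not give an advantage in optimization. We have not tried to optimize the constant $10^6$, and we do not know whether seven is optimal. Infinite co-domains and uncountable domains are not treated. The workspaces we use are enormous, so the corresponding question for resource-bounded algorithms also remains open.

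## References

Aaronson, S., Grier, D., and Schaeffer, L. (2015). The classification of reversible bit operations. arXiv:1504.05155.

Alabert, A., Berti, A., Caballero, R., and Ferrante, M. (2015). No-Free-Lunch theorems in the continuum. *Theoretical Computer Science*, 600:98–106.

Auger, A. and Teytaud, O. (2007). Continuous lunches are free! In *Proceedings of GECCO-2007*, pages 916–922.

Barrington, D. A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38(1):150–164.

Ben-Or, M. and Cleve, R. (1992). Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21(1):54–58.

Bennett, C. H. (1973). Logical reversibility of computation. *IBM Journal of Research and Development*, 17(6):525–532.

Boykett, T., Kari, J., and Salo, V. (2016). Finite generating sets for reversible gate sets under general conservation laws. arXiv:1611.01523.

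Clos, C. (1953). A study of non-blocking switching networks. *Bell System Technical Journal*, 32(2):406–424.

Downey, R. and Hirschfeldt, D. (2010). *Algorithmic Randomness and Complexity*. Springer.

Duéñez-Guzmán, E. A. and Vose, M. D. (2013). No free lunch and benchmarks. *Evolutionary Computation*, 21(2):293–312.

Evans, D. E. and Kishimoto, A. (1997). Trace scaling automorphisms of certain stable AF algebras. *Hokkaido Mathematical Journal*, 26:211–224.

Everitt, T., Lattimore, T., and Hutter, M. (2014). Free lunch for optimisation under the universal distribution. In *IEEE Congress on Evolutionary Computation*. arXiv:1608.04544.

Fredkin, E. and Toffoli, T. (1982). Conservative logic. *International Journal of Theoretical Physics*, 21:219–253.

Glasner, E. and Weiss, B. (1995). Weak orbit equivalence of Cantor minimal systems. *International Journal of Mathematics*, 6(4):559–579.

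Liu, C. and Meng, B. (2026). Separating Kolmogorov–Loveland randomness from Martin-Löf randomness. arXiv:2611.31004.

Merkle, W., Miller, J. S., Nies, A., Reimann, J., and Stephan, F. (2006). Kolmogorov–Loveland randomness and stochasticity. *Annals of Pure and Applied Logic*, 138:183–210.

Myhill, J. (1955). Creative sets. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 1:97–108.

Ore, O. (1951). Some remarks on commutators. *Proceedings of the American Mathematical Society*, 2:307–314.

Rowe, J. E., Vose, M. D., and Wright, A. H. (2009). Reinterpreting No Free Lunch. *Evolutionary Computation*, 17(1):117–129.

Schumacher, C., Vose, M. D., and Whitley, L. D. (2001). The No Free Lunch and problem description length. In *Proceedings of GECCO-2001*, pages 565–570.

Vose, M. D. (2015). Continuous lunches are not free. arXiv:1507.00581.

Whitley, D. and Rowe, J. (2008). Focused no free lunch theorems. In *Proceedings of GECCO-2008*, pages 811–818.

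Wolpert, D. H. and Macready, W. G. (1997). No free lunch theorems for optimization. *IEEE Transactions on Evolutionary Computation*, 1(1):67–82.

Xu, S. (2015). Reversible logic synthesis with minimal usage of ancilla bits. arXiv:1506.03777.
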